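# A Short Proof That the Cone of Positive Polynomials Has Four Bilinear Optimality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal P_{2n+1}$, $n\ge1$, be the cone of univariate polynomials of degree at most $2n$ that are nonnegative on $\mathbb R$. Rudolf, Noyan and Alizadeh proved that the bilinear identities satisfied by all complementary pairs of this cone form a space of dimension 4. We give a short, self-contained proof of their theorem. The four identities hold because a derivative vanishes at a minimum. There are no others because the matrix of any such identity, padded with zero columns, has arithmetic progressions on all its diagonals. We then recover the known counts for a finite interval (degree at least 2) and for trigonometric polynomials (degree at least 1).

## Introduction

This paper concerns the bilinear equations implied by complementary slackness over the cone of positive polynomials. For a closed convex cone $\mathcal K$ with dual $\mathcal K^*$, the complementary pairs form the set

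$$C(\mathcal K)=\{(\mathbf p,\mathbf c):\ \mathbf p\in\mathcal K,\ \mathbf c\in\mathcal K^*,\ \mathbf p^T\mathbf c=0\}.$$

For the nonnegative orthant these pairs satisfy the equations $p_ic_i=0$, one for each dimension, and primal-dual algorithms are built on such systems. Rudolf, Noyan and Alizadeh [3, Theorems 4 and 5] showed that $\mathcal P_{2n+1}$ admits exactly four independent equations $\mathbf p^TA\mathbf c=0$ for every $n\ge1$.

Their proof parametrizes $C(\mathcal P_{2n+1})$, using the Karlin–Studden description of the dual cone. It reduces the problem to the rank of a matrix with $(2n+3)3^{n-1}$ rows, finds a triangular submatrix of order $(2n+1)^2-4$ by a case analysis, and finally passes from the moment cone to its closure. The journal version [4], written with Papp, calls the number of independent equations the *bilinearity rank* and determines it for several related cones.

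Later work offers a second route. Gowda and Tao [1] proved that the bilinearity rank of a proper cone is the dimension of its automorphism group. One can combine this with the description of all automorphisms of $\mathcal P_{2n+1}$ as scaled linear changes of variables in binary forms (see Qiu and Sinclair [2, Lemma 4.1]).

The proof given here needs no description of the dual cone, no rank computation, no Lie theory and no classification of automorphisms. It consists of one differentiation (Proposition 1) and one binomial expansion (Proposition 2). Two of its ingredients are borrowed:

- Proposition 1 differentiates the classical action of $GL_2$ on binary forms. This is the easy direction of the correspondence in [1], which goes back to Schneider and Vidyasagar [5].
- The test pairs in Proposition 2 are special cases of those in [3]. The coefficient pattern $1,-2,1$ also appears there [3, Proposition 4].

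The main simplification is to read that pattern as a recurrence along each diagonal of $A$ and to solve it. Our detailed comparison is with [3]; we have not checked the proofs in [2] and [4] against ours line by line.

Section 1 contains the definitions, and Section 2 the whole proof of the theorem. Sections 3 and 4 treat finite intervals and trigonometric polynomials.

## Notation

Throughout, $d\ge2$ is an integer, and vectors and square matrices are real and indexed by $0,\dots,d$. We identify $\mathbf p=(p_0,\dots,p_d)^T$ with the polynomial $p(x)=\sum_i p_ix^i$. Thus $\mathbf p^T\mathbf c$ is obtained from $p(x)$ by replacing each $x^i$ with $c_i$.

We write $\mathbf c(t)=(1,t,\dots,t^d)^T$, so that $\mathbf p^T\mathbf c(t)=p(t)$.

The dual of a cone $\mathcal K$ is $\mathcal K^*=\{\mathbf c:\mathbf p^T\mathbf c\ge0\text{ for all }\mathbf p\in\mathcal K\}$.

## 1 Positive Polynomials over $\mathbb R$ and Bilinear Constraints

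**Definition 1** *Let $n\ge1$ and $d=2n$. The cone of positive polynomials is*

$$\mathcal P_{2n+1}=\{\mathbf p\in\mathbb R^{2n+1}: p(x)\ge0\text{ for all }x\in\mathbb R\}.$$

*The moment cone $\mathcal M_{2n+1}$ is the convex cone generated by the vectors $\mathbf c(t)$, $t\in\mathbb R$.*

Since $\mathbf p^T\mathbf c(t)=p(t)$, we have $\mathcal M_{2n+1}\subseteq\mathcal P_{2n+1}^*$, and the following is immediate.

**Observation 1** *If $\mathbf p\in\mathcal P_{2n+1}$, $t\in\mathbb R$ and $p(t)=0$, then $(\mathbf p,\mathbf c(t))\in C(\mathcal P_{2n+1})$.*

We use the terminology of [3].

**Definition 2** *A matrix $A$ is a bilinear optimality constraint for $\mathcal K$ if $\mathbf p^TA\mathbf c=0$ on $C(\mathcal K)$. It is a weak bilinear optimality constraint for $\mathcal P_{2n+1}$ if this equation holds for the pairs in $C(\mathcal P_{2n+1})$ with $\mathbf c\in\mathcal M_{2n+1}$.*

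## 2 Main Results

Define the matrices $A^{(1)},\dots,A^{(4)}$ by

$$
\begin{aligned}
\mathbf p^TA^{(1)}\mathbf c&=\sum_{i=0}^{d}p_ic_i, &\qquad
\mathbf p^TA^{(2)}\mathbf c&=\sum_{i=0}^{d}(d-i)\,p_ic_i,\\
\mathbf p^TA^{(3)}\mathbf c&=\sum_{i=0}^{d-1}(d-i)\,p_ic_{i+1}, &
\mathbf p^TA^{(4)}\mathbf c&=\sum_{i=1}^{d}i\,p_ic_{i-1}.
\end{aligned}
$$

For $d=2n$ these are the four matrices of [3]. They are linearly independent: the first two are diagonal and not proportional, while the last two are nonzero and lie on the superdiagonal and the subdiagonal, respectively.

**Proposition 1** *For $d=2n$, the matrices $A^{(1)},\dots,A^{(4)}$ are bilinear optimality constraints for $\mathcal P_{2n+1}$.*

**Proof:** Let $(\mathbf p,\mathbf c)\in C(\mathcal P_{2n+1})$. The equation for $A^{(1)}$ is $\mathbf p^T\mathbf c=0$, which holds by definition.

The form $F(x,y)=\sum_ip_ix^iy^{d-i}$ equals $y^{2n}p(x/y)\ge0$ when $y\ne0$, so by continuity it is nonnegative on $\mathbb R^2$. Let $p_s(x)$ be any one of

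$$F(x,\,1+s),\qquad F(x,\,1+sx),\qquad F(x+s,\,1).$$

For every real $s$ this is a nonnegative polynomial in $x$ of degree at most $d$, and for $s=0$ it is $p(x)$. Hence $\mathbf p_s^T\mathbf c$ is a nonnegative polynomial in $s$ that vanishes at $s=0$. Its derivative therefore vanishes there too.

In the three cases, the derivative of $p_s(x)$ with respect to $s$ at $s=0$ is

$$\sum_{i=0}^{d}(d-i)p_ix^i,\qquad\sum_{i=0}^{d-1}(d-i)p_ix^{i+1},\qquad\sum_{i=1}^{d}ip_ix^{i-1}.$$

Replacing each $x^j$ with $c_j$ gives $\mathbf p^TA^{(k)}\mathbf c=0$ for $k=2,3,4$. ■

For the converse, a two-parameter family of pairs is enough. The parity of $d$ plays no role here.

**Proposition 2** *Let $d\ge2$. Suppose that*

$$\mathbf p^TA\,\mathbf c(t)=0\qquad\text{for}\qquad p(x)=(x-t)^2(x+u)^{d-2},$$

*for all $(t,u)$ in a nonempty open subset of $\mathbb R^2$. Then $A$ is a linear combination of $A^{(1)},\dots,A^{(4)}$.*

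**Proof:** Pad $A$ with zero columns, setting $A_{ij}=0$ for $j<0$ and for $j>d$. By the binomial theorem,

$$p(x)=\sum_{i=0}^{d-2}\binom{d-2}{i}u^{d-2-i}\left(t^2x^i-2tx^{i+1}+x^{i+2}\right).$$

To obtain $\mathbf p^TA\,\mathbf c(t)$ we replace each $x^i$ with $\sum_jA_{ij}t^j$. This gives

$$0=\sum_{i=0}^{d-2}\sum_{j\in\mathbb Z}\binom{d-2}{i}\left(A_{ij}-2A_{i+1,j+1}+A_{i+2,j+2}\right)u^{d-2-i}\,t^{j+2}.$$

The right side is a polynomial in $(t,u)$ that vanishes on a nonempty open set, and distinct pairs $(i,j)$ give distinct monomials. Therefore

$$A_{ij}-2A_{i+1,j+1}+A_{i+2,j+2}=0\qquad(0\le i\le d-2,\ j\in\mathbb Z).$$

In other words, for every integer $k$ the diagonal $(A_{i,i+k})_{i=0,\dots,d}$ is an arithmetic progression.

- If $|k|\ge2$, its first two or its last two terms lie in the padding, so it is zero.
- If $k=1$, its last term lies in the padding, so it is a multiple of the sequence $d-i$.
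- If $k=-1$, its first term lies in the padding, so it is a multiple of the sequence $i$.
- If $k=0$, it is a combination of the sequences $1$ and $d-i$, as is every arithmetic progression.

The last three cases are the diagonals of $A^{(3)}$, of $A^{(4)}$, and of $A^{(1)},A^{(2)}$, respectively. ■

**Theorem 1** (Rudolf, Noyan and Alizadeh [3]) *Let $n\ge1$ and $d=2n$. The following are equivalent:*

1. *$A$ is a bilinear optimality constraint for $\mathcal P_{2n+1}$.*
2. *$A$ is a weak bilinear optimality constraint for $\mathcal P_{2n+1}$.*
3. *$A$ is a linear combination of the linearly independent matrices $A^{(1)},\dots,A^{(4)}$.*

*In particular, the bilinear optimality constraints form a space of dimension 4.*

**Proof:** The implication $1\Rightarrow2$ holds by definition, and $3\Rightarrow1$ is Proposition 1. For all real $t,u$, the polynomial $(x-t)^2(x+u)^{2n-2}$ is a square that vanishes at $t$. So Observation 1 and Proposition 2 give $2\Rightarrow3$. ■

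**Remark 1** The rank formula [3, Theorem 4] now comes out as a consequence. The matrix $M$ in that theorem represents the linear map sending $A$ to the polynomial $\mathbf p^TA\,\mathbf c(t_1)\in\mathbb R[t_1,\dots,t_n]$, where $p(x)=\prod_{k=1}^n(x-t_k)^2$. Its kernel contains $A^{(1)},\dots,A^{(4)}$ by Observation 1 and Proposition 1. Setting $t_1=t$ and $t_k=-u$ for $k\ge2$, we see from Proposition 2 that these matrices span the kernel. Hence $\operatorname{rank}M=(2n+1)^2-4$.

## 3 Polynomials on a Finite Interval

For real $a<b$, let $\mathcal P^{[a,b]}_{d+1}$ be the cone of polynomials of degree at most $d$ that are nonnegative on $[a,b]$. Two constraints for this cone were found in [3, Theorem 7], and [4] shows that there are no more. Proposition 2 shortens this result to a few lines.

**Theorem 2** *For $d\ge2$ and $a<b$, the bilinear optimality constraints for $\mathcal P^{[a,b]}_{d+1}$ form a space with basis*

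$$A^{(1)},\qquad(a+b)A^{(2)}-A^{(3)}+ab\,A^{(4)}.$$

**Proof:** Let $A$ be a constraint. For $a<t<b$ and $u>-a$, the polynomial $(x-t)^2(x+u)^{d-2}$ lies in the cone and is complementary to $\mathbf c(t)$. By Proposition 2, $A=\sum_{k=1}^4\alpha_kA^{(k)}$. For any matrix of this form, the definitions give

$$\mathbf p^TA\,\mathbf c(t)=(\alpha_1+d\alpha_2+d\alpha_3t)\,p(t)+q(t)\,p'(t),\qquad q(t)=\alpha_4-\alpha_2t-\alpha_3t^2.\tag{1}$$

The complementary pairs $(x-a,\mathbf c(a))$ and $(b-x,\mathbf c(b))$ force $q(a)=q(b)=0$. Equivalently, $(\alpha_2,\alpha_3,\alpha_4)$ is a multiple of $(a+b,-1,ab)$.

Conversely, let $A=\sum_k\alpha_kA^{(k)}$ with $q(a)=q(b)=0$. The convex hull of $\{\mathbf c(t):t\in[a,b]\}$ is compact and lies in the hyperplane $c_0=1$, so the cone it generates is closed. By the bipolar theorem, that cone is the dual of $\mathcal P^{[a,b]}_{d+1}$. Thus in any complementary pair $(\mathbf p,\mathbf c)$ we can write $\mathbf c$ as a finite sum $\sum_l\lambda_l\mathbf c(t_l)$ with $\lambda_l>0$ and $t_l\in[a,b]$.

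From $\sum_l\lambda_lp(t_l)=0$ we get $p(t_l)=0$ for every $l$. Either $t_l$ is an endpoint and $q(t_l)=0$, or it is an interior minimum of $p$ and $p'(t_l)=0$. In both cases (1) vanishes at $t_l$, so $\mathbf p^TA\mathbf c=0$. ■

## 4 Trigonometric Polynomials

In this section $\mathbf p\in\mathbb R^{2n+1}$ stands for $p(\theta)=p_0+\sum_{k=1}^n(p_{2k-1}\cos k\theta+p_{2k}\sin k\theta)$, and $\mathcal{TP}_{2n+1}$ is the cone of such functions that are nonnegative everywhere. The following count was conjectured in [3, Remark 6] and established in [4]. It follows from Theorem 1 by the standard half-angle substitution.

**Theorem 3** *For $n\ge1$, the bilinear optimality constraints for $\mathcal{TP}_{2n+1}$ form a space of dimension 4.*

**Proof:** For $\theta=2\arctan x$, $0\le k\le n$ and $\mathrm i=\sqrt{-1}$, we have

$$(1+x^2)^ne^{\mathrm ik\theta}=(1+\mathrm ix)^{2k}(1+x^2)^{n-k}.$$

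So $L:p\mapsto(1+x^2)^np(2\arctan x)$ is a linear map into the real polynomials of degree at most $2n$. As $x$ ranges over $\mathbb R$, the angle $\theta$ ranges over $(-\pi,\pi)$. Hence $L$ is injective, and therefore bijective, and $L\mathbf p\in\mathcal P_{2n+1}$ exactly when $\mathbf p\in\mathcal{TP}_{2n+1}$.

It follows that $(\mathbf p,\mathbf c)\mapsto(L\mathbf p,L^{-T}\mathbf c)$ maps $C(\mathcal{TP}_{2n+1})$ bijectively onto $C(\mathcal P_{2n+1})$. Thus $A\mapsto L^TAL^{-T}$ is an isomorphism from the constraints for $\mathcal P_{2n+1}$ onto those for $\mathcal{TP}_{2n+1}$, and Theorem 1 applies. ■
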